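# Committee Bounds: Statistical Query Learners Can Certify Their Oracle Occam Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal Occam bound for a learning algorithm charges $\ln(1/p)$ for a result that the algorithm reaches with probability $p$. The algorithm cannot report this bound, because $p$ depends on the unknown distribution. We show that every algorithm that makes its choices through statistical queries can certify the bound for its sequence of choices, up to a polylogarithmic factor, from its training sample alone. The certificate uses a single run, needs no extra data, and leaves the hypothesis unchanged. It takes polynomial time when choices are made by comparing empirical averages. For randomized and continuous choices, it matches the mutual information bound for the transcript up to a similar factor. We also show that some logarithmic factor is necessary, and that the sequence of choices cannot be replaced by the final hypothesis.

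## 1 Introduction

A self-bounding learning algorithm returns a hypothesis together with a guarantee on its true error, computed from the training sample. Langford and Blum [LB03] identified the target for such a guarantee. If an algorithm reaches its result with probability $p$ over the draw of $m$ examples, then its true and empirical errors differ by at most about $\sqrt{\ln(1/p)/m}$. We call this the *oracle bound*, since evaluating it requires the distribution. Mutual information bounds [RZ16, XR17] are its averaged form. Microchoice bounds substitute a computable estimate for $p$, but the estimate can be exponentially too small.

Can an algorithm that sees one sample certify the oracle bound, whatever the distribution? There is reason for doubt, since estimating $p$ directly would take about $1/p$ fresh samples, each of size $m$.

We show that the answer is yes, up to logarithmic factors, for algorithms that make a sequence of choices using statistical queries. Suppose a run makes at most $d$ comparisons and follows a path $\pi$ of probability $p(\pi)$. We construct a certificate $\epsilon$ such that, for every distribution, with probability at least $1-2\delta$,

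$$|\text{true error}-\text{empirical error}|\ \le\ \epsilon\ \le\ \operatorname{polylog}(d,m)\sqrt{\frac{\ln(1/p(\pi))+\ln(1/\delta)}{m}}.$$

No margin, stability or noise assumption is made, and $d$ may be far larger than $m$. The certificate inspects only the comparisons actually made, so the rule that selects the queries may be unknown.

The idea is to remove a small part of the sample after the run and replace it with resamples of the remainder. A single resample may get many comparisons wrong. We prove that the majority vote of a small committee of resamples gets all of them right, and that such a committee can be described in about $\ln(1/p(\pi))$ bits. The removed part then behaves almost like a test set, although the algorithm was trained on it.

Section 2 sets up the model and Section 3 proves the basic result. Section 4 gives a polynomial-time version. Section 5 treats randomized and continuous choices, which addresses a question left open in [LB03]. Section 6 gives lower bounds and Section 7 compares our results with earlier work.

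Self-bounding algorithms originate with Freund [Fre98]. The oracle bound as their target, and the goal of computing a bound along a single path, are from [LB03].

## 2 Oracle Bound Review

The sample $S=(z_1,\dots,z_m)$ consists of independent labeled examples from an unknown distribution $P$. We write $E_P(h)$ for the true error of $h$ and $E(h,S)$ for its empirical error. Throughout, $0<\delta\le 1/2$, all sets and maps are measurable, and $O(\cdot)$ hides absolute constants only.

A *query* is a function $f$ from examples to $\{-M,\dots,M\}$. For a multiset $U$ we write $f(U)=\sum_{z\in U}f(z)$. A *test* is a condition $f(S)\in A$ with $A\subseteq\mathbb Z$. It is *linear* if $A$ is a half-line. A batch of $a$ predicates can be packed into one query in base $m+1$, so any condition on $a$ counts is a test with $M\le(m+1)^a$.

A *choice algorithm* is a finite tree, fixed before the data are seen, with a hypothesis at each leaf. At each internal node, every pair of options has a test that says which of the two is preferred. On any sample reaching the node, one option is preferred to all others, and the algorithm takes it.

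A path $\pi$ through choice sets $C_1,C_2,\dots$ is therefore followed exactly when $S$ passes a list of $\sum_i(|C_i|-1)$ tests. We call these the tests of $\pi$ and assume there are at most $d$ of them. Let $p(\pi)$ be the probability of following $\pi$, and put

$$\Lambda=\lceil\log_2(3dmM)\rceil .$$

Hoeffding's inequality and a union bound give the following.

**Theorem 2.1** *(Occam Bound [BEHW87, McA98]) For any $P$ and any distribution $\mu$ on paths, with probability at least $1-\delta$ the path $\pi$ and its hypothesis $h$ satisfy*

$$|E_P(h)-E(h,S)|\le\epsilon_\mu,\qquad\text{where}\quad\epsilon_\mu=\sqrt{\frac1m\ln\frac1{\delta\mu(\pi)}} .$$

The oracle bound is $\epsilon_p$.

A *certificate* is a number $\epsilon$ computed without knowledge of $P$, possibly with random coins. It is *valid* if $\Pr[\,|E_P(h)-E(h,S)|>\epsilon\,]\le\delta$ for every $P$. We seek one valid certificate that competes with $\epsilon_\mu$ for every $\mu$, including $\mu=p$.

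### 2.1 A Motivating Example

Consider an algorithm that builds a majority vote over $m$ binary features. It chooses the sign of each feature by testing whether the feature agrees with the label on at least half the sample. Suppose the true agreement rates are $\frac12\pm\gamma$, with unknown signs and $\gamma=\sqrt{0.6\ln m/m}$.

With probability at least $1-2m^{-0.2}$, every empirical rate differs from its true value by less than $\gamma$. So one path is nearly certain, and the oracle bound is $O(1/\sqrt m)$ for constant $\delta$.

At depth $j$, however, Adaptive Microchoice retains every option within $2\sqrt{\ln j/m}$ of the observed answer. It prunes nothing after depth $m^{0.6}$, and reports a bound above $1/2$ for large $m$. The certificates below report $\operatorname{polylog}(m)/\sqrt m$.

## 3 The Basic Committee Bound

Fix integers $q\ge\Lambda$ and $B$, to be chosen later, and let $t=\lfloor m/(1+qB)\rfloor$. If $t=0$ we report the trivial certificate $1$. Otherwise, let $T$ be the first $t$ examples and $S^-$ the rest. Inside $S^-$, fix disjoint *blocks* $W_1,\dots,W_B$ of $qt$ examples each. The learning algorithm runs on all of $S$ and is unaffected by this division.

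### 3.1 Committees Give Valid Bounds

A *stand-in* for $T$ is a weight vector $w\in\mathbb R^m$. Its answer to a query $f$ is

$$f(S^-)+\sum_i w_if(z_i),$$

rounded to the nearest integer. It passes a test if its answer does. It *touches* position $i\le t$ if $w_i\neq0$.

A *committee* $c$ is a finite list of stand-ins, and $R(c)$ is the set of positions they touch. The committee *reproduces* a path if each test of that path is passed by a strict majority of its members.

A committee reproduces at most one path, because where two paths separate, one contains a test and the other contains its negation. Which path it reproduces depends only on $S^-$ and the touched examples.

We state the resulting bound in a form that Section 5 can reuse. Let $Q_S(\pi)$ be the probability, or density, with which the algorithm follows $\pi$ on $S$. Let $\tilde Q_c$ be a density on paths, of total mass at most one, that depends on $S$ only through $S^-$ and the examples in $R(c)$. For now, $Q_S$ is the indicator of the path followed and $\tilde Q_c$ is the indicator of the path reproduced. Write $\ln_+x=\max(\ln x,0)$.

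**Lemma 3.1** *(Validity) Fix, independently of $S$, a countable set of committees with lengths $\ell(c)$ satisfying $\sum_c e^{-\ell(c)}\le1$. Then $\epsilon=\min(1,\inf_c\epsilon(c))$ is a valid certificate, where*

$$\epsilon(c)=|E(h,T)-E(h,S)|+\frac{|R(c)|}{t}+\sqrt{\frac1t\left(\ell(c)+\ln_+\frac{Q_S(\pi)}{\tilde Q_c(\pi)}+\ln\frac3\delta\right)}. \tag{1}$$

**Proof.** For fixed $c$ and $\pi$, let $\Delta$ be the difference between the true error of the hypothesis of $\pi$ and its error on the $t'$ untouched examples of $T$. Take $\Delta=0$ if $t'=0$. These examples are independent of $\tilde Q_c$, and Hoeffding's inequality gives $\mathbf E\,e^{t'\Delta^2}\le3$. Hence, for the path actually followed,

$$\mathbf E\sum_c e^{-\ell(c)}\frac{\tilde Q_c(\pi)}{Q_S(\pi)}e^{t'\Delta^2}\le3 .$$

Apply Markov's inequality and use $t\,|E_P(h)-E(h,T)|\le|R(c)|+t'|\Delta|$. ∎

The algorithm ignores the order of the sample. Given the path and the unordered sample, $T$ is therefore a uniformly random subsample. Hoeffding's inequality for sampling without replacement shows that, with probability at least $1-\delta/2$,

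$$|E(h,T)-E(h,S)|\le\sqrt{\ln(4/\delta)/(2t)} . \tag{2}$$

It remains to show that a short committee exists.

### 3.2 Replacing Part of the Sample

Given a block $W$ of $qt$ examples, a *resample* is formed as follows. Keep each example of $T$ independently with probability $2^{-\Lambda}$. Then add a uniformly random subset of $W$ that brings the total to $t$. We call the set of positions used the *pattern* of the resample.

The number $r$ of examples kept has mean at most one. So $\mathbf E\,e^{r}\le e^2$, and

$$\Pr[r\ge x]\le e^{2-x}. \tag{3}$$

For a set $K$ of $t$-element multisets, let $\nu_W(K)$ be the probability, given $T$ and $W$, that the resample lies in $K$. We write $\Pr_W$ for probability over a fresh block $W\sim P^{qt}$. Fresh blocks appear only in the analysis.

A *level* is an integer $s\ge\max(5,\ln 2\Lambda)$. At level $s$ we put $\kappa=e^{-4s\Lambda}$.

**Lemma 3.2** *(Replacement) Fix any $K$. Except with probability $e^{-s}$ over $T$, if $T\in K$ then*

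$$\Pr\nolimits_W[\nu_W(K)<2\kappa]\le e^{-s}.$$

**Proof.** We may assume $P^t(K)>0$. Let $U,V\sim P^t$ be independent and let $x\in\{0,1\}^t$ be uniform. Let $U^x$ use $V_i$ where $x_i=1$ and $U_i$ elsewhere. Let $a=a(U,V)$ be the fraction of $x$ with $U^x\in K$.

Exchanging $U_i$ and $V_i$ wherever $x_i=1$ preserves both $a$ and the law of $(U,V)$, and it exchanges $U$ with $U^x$. For any $\phi\ge0$ and $\theta>0$ it follows that

$$\mathbf E\big[1_K(U)1_K(U^x)\phi(U^x)/a\big]=\mathbf E\big[1_K(U)\phi(U)\big], \tag{4}$$

$$\Pr[U\in K,\ a<\theta]=\mathbf E\big[a\,1_{a<\theta}\big]\le\theta . \tag{5}$$

Choose $\Lambda$ disjoint ordered $t$-tuples $V^{(1)},\dots,V^{(\Lambda)}$ from $W$ uniformly at random. Start from $U^{(0)}=T$, and form $U^{(l)}$ by mixing $U^{(l-1)}$ with $V^{(l)}$ according to a vector $x^{(l)}$. If these vectors are uniform, then $U^{(\Lambda)}$ is distributed exactly as a resample.

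Now consider a *guided* process. It starts from $T$ conditioned to lie in $K$, and chooses each $x^{(l)}$ uniformly among the vectors that keep $U^{(l)}$ in $K$. Let $a_l$ be the fraction of such vectors. By (4), every $U^{(l)}$ has law $P^t(\cdot\mid K)$. By (5), the probability that some $a_l$ is below $e^{-3s}$ is at most $\Lambda e^{-3s}/P^t(K)$.

By Markov's inequality, outside a set of pairs $(T,W)$ of conditional probability $2\Lambda e^{-3s}/P^t(K)$, the guided process has all $a_l\ge e^{-3s}$ with probability at least $1/2$. Each such trajectory ends in $K$, and its unguided probability is at least $e^{-3s\Lambda}$ times its guided probability. So $\nu_W(K)\ge\frac12e^{-3s\Lambda}\ge2\kappa$. We have shown that

$$\Pr[T\in K,\ \nu_W(K)<2\kappa]\le2\Lambda e^{-3s}\le e^{-2s}.$$

One more application of Markov's inequality finishes the proof. ∎

Call $K$ *reachable* if $\Pr_W[\nu_W(K)<\kappa]\le2e^{-s}$. This property depends on the sample only through $T$, and it passes to supersets. The next lemma moves from fresh blocks to the blocks we actually have.

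**Lemma 3.3** *(Transfer) Let $\mathcal K$ be a family of sets, determined by $T$, with $\ln|\mathcal K|\le s(B/4-1)$. Except with probability $e^{-s}$, every reachable $K\in\mathcal K$ has $\nu_{W_b}(K)\ge\kappa$ for more than half of the blocks.*

**Proof.** Given $T$, the blocks are independent fresh blocks. A reachable set therefore violates the conclusion with probability at most $2^B(2e^{-s})^{B/2}\le e^{-sB/4}$. Take a union bound. ∎

### 3.3 Building the Committee

Take $q=\Lambda$ and $B=13000\Lambda^2$, and at level $s$ let $k=1000s\Lambda$. Since $t\ge1$, we have $m>B$ and $\Lambda\ge15$.

Draw $\lceil e^{5s\Lambda}\rceil$ independent patterns and apply each to every block. This gives a *codebook* $\mathcal Y_s$ of at most $e^{6s\Lambda}$ stand-ins with $0/1$ weights, which we also regard as multisets. The committees of level $s$ are all lists of $18\Lambda$ members of $\mathcal Y_s$. Giving each the length $\ell=108s\Lambda^2+s$ satisfies the condition of Lemma 3.1. This defines our certificate.

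**Lemma 3.4** *(Codebook) Let $\mathcal K$ be determined by $T$, with $\ln|\mathcal K|\le3k\Lambda$. Except with probability $3e^{-s}$, every reachable $K\in\mathcal K$ contains a member of $\mathcal Y_s$, and every committee of level $s$ has $|R(c)|\le\ell(c)$.*

**Proof.** Lemma 3.3 applies. Given its conclusion, the codebook misses some reachable set with probability at most $\exp(3k\Lambda-e^{s\Lambda})\le e^{-s}$. By (3), the probability that some pattern keeps more than $6s\Lambda$ examples is at most $e^{-s}$. ∎

Now fix a path $\pi$ and a level $s$. Let $K_\pi$ be the set of $U$ for which $S^-\cup U$ passes every test of $\pi$. This set is independent of $T$, so Lemma 3.2 applies to it conditionally on $S^-$.

We cannot apply Lemma 3.3 to $K_\pi$, because it depends on the blocks through as many as $d$ numbers $f_j(S^-)$. Instead we transfer $k$ tests at a time. For a list $J$ of $k$ tests of $\pi$, let $K_J\supseteq K_\pi$ be the set of $U$ for which $S^-\cup U$ passes those tests. Two facts follow.

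- **(A)** Except with probability $e^{-s}$, if the algorithm follows $\pi$ then every $K_J$ is reachable.
- **(B)** Every $K_J$ belongs to one fixed family of size at most $(d(2mM+1))^k\le e^{k\Lambda}$. This family is obtained by allowing all lists $J$ and all values of the $k$ numbers $f_j(S^-)$.

Combine these with Lemma 3.4. Except with probability $4e^{-s}$, if the algorithm follows $\pi$ then *any $k$ tests of $\pi$ are passed simultaneously by some member of $\mathcal Y_s$.*

This is enough to produce a committee. Start with the whole codebook. While some test of $\pi$ is passed by less than two thirds of the survivors, delete the survivors that fail it. During the first $k$ steps some member always survives, by the property just proved. Since $(2/3)^ke^{6s\Lambda}<1$, the process stops in fewer than $k$ steps.

Now draw $18\Lambda$ survivors independently. By Hoeffding's inequality, a given test lacks a strict majority with probability at most $e^{-\Lambda}<1/d$. So some committee of level $s$ reproduces $\pi$.

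**Theorem 3.5** *(Agnostic Committee Theorem) Every choice algorithm has a valid certificate $\epsilon$, computed from the sample, the hypothesis and the tests on the path followed, with the following property. For every $P$ and every distribution $\mu$ on paths, including $\mu=p$,*

$$\Pr\big[\epsilon\le O(\Lambda^3)\,\epsilon_\mu\big]\ge1-\delta .$$

**Proof.** Validity is Lemma 3.1. Assign to each path with $\mu(\pi)>0$ the level

$$s(\pi)=\left\lceil\ln\frac{200\Lambda}{\delta\mu(\pi)}\right\rceil . \tag{6}$$

The exceptional probabilities $4e^{-s(\pi)}$ sum to less than $\delta/2$. Outside these events, the path followed is reproduced by a committee with $|R(c)|\le\ell(c)=O(s(\pi)\Lambda^2)$. By (1), (2) and $\epsilon\le1$,

$$\epsilon^2=O\big(s(\pi)\Lambda^2/t\big)=O\big(s(\pi)\Lambda^5/m\big)=O(\Lambda^6)\,\epsilon_\mu^2 .$$

If $t=0$ or $\mu(\pi)=0$, the claimed inequality already holds for $\epsilon=1$. ∎

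**Theorem 3.6** *(Realizable Committee Theorem) There is an $\epsilon$, computed from the same information, such that for every $P$ and $\mu$,*

$$\Pr[E(h,S)=0\text{ and }E_P(h)>\epsilon]\le\delta\qquad\text{and}\qquad\Pr\left[\epsilon\le\frac{O(\Lambda^6)}m\ln\frac1{\delta\mu(\pi)}\right]\ge1-\delta .$$

**Proof.** In Lemma 3.1, replace $e^{t'\Delta^2}$ by $e^{t'E_P(h)}$ times the indicator that $h$ makes no error on the untouched examples. For fixed $h$ this has mean at most one. We may therefore take $\epsilon$ to be the infimum of $(|R(c)|+\ell(c)+\ln\frac1\delta)/t$ over committees that reproduce the path, capped at $1$. The rest is unchanged. ∎

### 3.4 Examples

**Decision trees.** Comparing the information gains of two splits involves at most eight counts. For a tree with at most $v$ nodes over $n$ binary features, this gives $\Lambda=O(\log(vnm))$. If nodes are expanded in a fixed order, the grown tree determines the path. Theorem 3.5 then competes with the true probability of growing that tree.

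**Greedy set cover and local search.** Greedy set cover compares numbers of examples covered, and hill-climbing compares the training errors of neighbors. These comparisons are linear tests. So are the steps of sign gradient descent with fixed-precision gradients. The next section applies to all three.

## 4 Finding a Committee in Polynomial Time

The codebook above is exponentially large. For linear tests we can replace it with linear programming over a small random subspace. Changing signs where necessary, write the tests of the path as $f_j(S)\ge b_j$ with integer $b_j$.

### 4.1 Preliminaries

We use two published inequalities. Distances are Euclidean.

- *Convex distance* [Tal95]. For a product measure $\nu'$ on $\{0,1\}^N$ and a set $\mathcal A$ of positive measure, $\mathbf E\exp(\operatorname{dist}(x,\operatorname{conv}\mathcal A)^2/4)\le1/\nu'(\mathcal A)$.
- *Matrix Chernoff* [Tro12]. Suppose independent positive semidefinite $k\times k$ matrices have norm at most $\theta$ and their expectations sum to $I$. Then their sum is at least $I/2$, except with probability $ke^{-1/(8\theta)}$.

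**Lemma 4.1** *(Random Span) Let $L\subset\mathbb R^N$ be compact and convex. Suppose $\mathbf E\operatorname{dist}(\xi,L)\le D$ for uniform $\xi\in\{\pm1\}^N$, where $D>0$. Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, with $n\ge4000D^2\ln(2N)$. With probability at least $0.9$, some $\sum_l\alpha_l\xi_l$ with $\|\alpha\|_1\le4D$ lies in $L$.*

**Proof.** Let $\mathcal U$ consist of $0$ and all unit vectors $y$ with $\max_{x\in L}\langle y,x\rangle\le0$. Such vectors satisfy $\langle y,\xi\rangle\le\operatorname{dist}(\xi,L)$, so $\mathbf E\sup_{\mathcal U}\langle y,\xi\rangle\le D$. Jensen's inequality also gives $\operatorname{dist}(0,L)\le D$.

If the conclusion fails, strict separation gives a unit vector $y$ with

$$-D\le\max_{x\in L}\langle y,x\rangle<-4D\max_l|\langle y,\xi_l\rangle| .$$

Thus $y\in\mathcal U$ and every $|\langle y,\xi_l\rangle|$ is below $1/4$. Khintchine's inequality gives $\mathbf E|\langle y,\xi\rangle|\ge1/\sqrt2$. So the nonnegative variable

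$$Z=\sup_{y\in\mathcal U}\Big(\mathbf E|\langle y,\xi\rangle|-\frac1n\sum_l|\langle y,\xi_l\rangle|\Big)$$

exceeds $0.45$.

By symmetrization and contraction, $\mathbf EZ\le2\mathbf E\sup_{\mathcal U}\langle y,\bar\xi\rangle$, where $\bar\xi=\frac1n\sum_l\xi_l$. The coordinates of $\bar\xi$ are independent and symmetric. Conditioning on their magnitudes and applying contraction again gives

$$\mathbf EZ\le2D\,\mathbf E\|\bar\xi\|_\infty\le2D\sqrt{2\ln(2N)/n}\le0.045 .$$

Markov's inequality completes the proof. ∎

### 4.2 The Algorithm

In this section the parameters are

$$q=10^7\Lambda^4,\quad n=10^6q^2\Lambda^2s,\quad k=50n\Lambda,\quad B=4+\frac{4k\Lambda}s,\quad\zeta=\frac1{72m},\quad\Gamma=2^{4\Lambda}.$$

Note that $q$ and $B$ do not depend on $s$. For each level with $k\le t$, we make $s$ independent runs. A run starts with $R=\emptyset$, an empty committee, and unit weight on every test. It then performs $48\Lambda$ rounds of the following steps.

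1. Draw a uniformly random block $W$ and random sign vectors $\xi_1,\dots,\xi_n$ supported on $W$. Draw a list $J$ of $k$ tests independently according to the weights. Put
$$F(z)=(f_j(z))_{j\in J},\qquad\Sigma=\zeta I+\sum_{z\in W}F(z)F(z)^\top,\qquad\tau(z)=F(z)^\top\Sigma^{-1}F(z).$$
2. Independently add each position $i\le t$ not yet in $R$ with probability $\rho(z_i)=\min(1,16\Lambda\tau(z_i))$. Abort the run if $|R|>n$.
3. By linear programming, seek a stand-in $w=\frac1q\mathbf 1_W+\sum_l\alpha_l\xi_l+u$ whose unrounded answers are at least $b_j-\frac16$ for all $j\in J$. Here $u$ is supported on $R$, and all $|\alpha_l|$ and $|u_i|$ are at most $\Gamma$.
4. If one is found, round $\alpha$ and $u$ to multiples of $1/\Gamma$. If the tests it fails carry at most a quarter of the total weight, add it to the committee and double the weights of those tests.

The blocks and signs can all be drawn in advance. Given them, a round has at most $(t+1)^n(2\Gamma^2+1)^{2n}\le2^{19n\Lambda}$ possible stand-ins. A committee is specified by its level, its run, and the outcome of each round. Lemma 3.1 therefore applies with $\ell(c)=O(n\Lambda^2)$. We report the best value of (1) among the committees found, capped at $1$.

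### 4.3 Analysis

Fix a path $\pi$ and a level $s$ with $k\le t$. We analyze the procedure applied to the tests of $\pi$, whether or not $S$ passes them.

**Lemma 4.2** *Except with probability $2e^{-s}$, no run at level $s$ aborts.*

**Proof.** Fix $J$ and a block. Let $\tau_i$ be defined like $\tau$, using only the first $i$ examples of the block. Let $X_i$ be $\min(1,\tau_{i-1})$ evaluated at the $i$th example. By the matrix determinant lemma, and since $\|\Sigma\|\le2m^2M^2$,

$$\sum_iX_i\le2\ln\det(\Sigma/\zeta)\le10k\Lambda .$$

Let $\bar X_i$ be the mean of $X_i$ given the earlier examples. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbf E\exp\sum_i(\bar X_i/2-X_i)\le1$. So $\sum_i\bar X_i\le26k\Lambda$, except with probability $e^{-3k\Lambda}$.

Also $\tau_{i-1}\ge\tau$, so $\bar X_i\ge\mathbf E_P\min(1,\tau)$. Take a union bound over the at most $Bd^k$ choices of block and list. Except with probability $e^{-s}$, every possible round has

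$$\mathbf E_P\,\rho\le\frac{416k\Lambda^2}{qt}\le\frac1{48\Lambda}\cdot\frac n{8t}.$$

Condition on such an $S^-$. A run learns about $T$ only through the positions added to $R$ and the examples at those positions. Given its history, the other examples of $T$ are independent, with density proportional to the product of $1-\rho$ over earlier rounds. The normalizing constant is at least $1-n/(8t)\ge1/2$.

Each remaining example thus joins $R$ with conditional probability at most $2\mathbf E_P\rho$. It follows that $\mathbf E\,e^{|R|}\le e^{2(e-1)n/8}\le e^{n/2}$. Some run aborts with probability at most $se^{-n/2}\le e^{-s}$. ∎

Call $S$ *good* if, for every list $J$, more than half the blocks have $\nu_{W_b}(K_J)\ge\kappa$. Facts (A) and (B) hold for the present parameters. Together with Lemma 3.3, they show that the algorithm follows $\pi$ on a sample that is not good with probability at most $2e^{-s}$.

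**Lemma 4.3** *Given a good $S$ and the earlier rounds, a round aborts or adds a member with probability at least $1/4$.*

**Proof.** We exclude four events.

*The block.* With probability more than $1/2$, the block drawn has $\nu_W(K_J)\ge\kappa$. Assume this. Let $\mathcal A$ be the set of $0/1$ stand-ins $x=(x_T,x_W)$, supported on $T$ and $W$, that pass $J$. Let $\nu'$ be the product measure with means $2^{-\Lambda}$ on $T$ and $1/q$ on $W$.

For a pattern keeping $r\le t/2$ examples, the ratio of its resampling probability to its $\nu'$-probability is

$$1/\Pr[\operatorname{Bin}(qt,1/q)=t-r]\le m4^r .$$

Indeed, $t$ is a mode of this binomial, and each step down to $t-r$ loses a factor of at most $4$. By (3), patterns with $r>5s\Lambda$ have total resampling probability at most $\kappa/2$. Hence

$$\nu'(\mathcal A)\ge\frac{\kappa}{2m\,4^{5s\Lambda}}\ge e^{-12s\Lambda}.$$

The convex distance inequality now gives $\mathbf E_{\nu'}\operatorname{dist}(x,\operatorname{conv}\mathcal A)^2\le48s\Lambda$.

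*The set $R$.* Let $\rho_i=1$ for positions in $R$ before this round, and $\rho_i=\rho(z_i)$ otherwise. Write $F_i=F(z_i)$. Apply the matrix Chernoff bound to $\Sigma+\sum_{i\in R}F_iF_i^\top/\rho_i$, normalized by its mean $\Sigma+\sum_{i\le t}F_iF_i^\top$. Each random term has norm at most $1/(16\Lambda)$, and the deterministic terms can be split into equally small pieces. Except with probability $ke^{-2\Lambda}\le1/16$,

$$\sum_{i\le t}F_iF_i^\top\preceq2\Big(\zeta I+\sum_{z\in W}F(z)F(z)^\top+\sum_{i\in R}F_iF_i^\top/\rho_i\Big).$$

If $XX^\top\preceq2YY^\top$, then $X=YN$ for some matrix $N$ with $\|N\|\le\sqrt2$. So there are vectors $a,u,v$, depending linearly on $x_T$, with

$$\sum_{i\le t}x_iF_i=\sum_{z\in W}a_zF(z)+\sum_{i\in R}u_iF_i+\sqrt\zeta\,v,\qquad\|a\|^2+\sum_{i\in R}\rho_iu_i^2+\|v\|^2\le2\|x_T\|^2 .$$

For $x_T\in[0,1]^t$ this gives $\sqrt\zeta\|v\|\le1/6$. It also gives $|u_i|\le\Gamma$, because integrality of $F_i$ implies $\rho_i\ge1/(2m^2M^2)$ for $i\in R$.

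Let $L$ be the image of $\operatorname{conv}\mathcal A$ under the map $x\mapsto x_W+a(x_T)$, which has norm at most $\sqrt3$. Every point of $L$, together with a suitable $u$, satisfies the inequalities on the answers in step 3. Moreover,

$$\mathbf E_{\nu'}\operatorname{dist}(x_W,L)\le\sqrt3\sqrt{48s\Lambda}+\sqrt2\,\mathbf E\|x_T\|\le13\sqrt{s\Lambda}.$$

*The signs.* We can generate $x_W$ by first drawing signs $\xi$ and then drawing bits with means $(\mathbf 1+\xi)/q$. Jensen's inequality therefore gives

$$\mathbf E\operatorname{dist}(\xi,\,qL-\mathbf 1)\le13q\sqrt{s\Lambda}.$$

By Lemma 4.1, except with probability $0.1$, the set $L$ contains a point $\frac1q\mathbf 1+\sum_l\alpha_l\xi_l$ with $\|\alpha\|_1\le52\sqrt{s\Lambda}\le\Gamma$. The linear program is then feasible. Rounding the coefficients moves each answer by at most $2nmM/\Gamma<1/6$, so the rounded stand-in passes $J$.

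*The list $J$.* The possible stand-ins of the round do not depend on $J$. The probability that one of them passes $J$ while failing more than a quarter of the weight is at most $2^{19n\Lambda}(3/4)^k\le1/16$.

The four failure probabilities sum to less than $3/4$. ∎

**Theorem 4.4** *(Efficient Committee Theorem) Every choice algorithm with linear tests has a valid certificate $\epsilon$ such that, for every $P$ and $\mu$,*

$$\Pr\big[\epsilon\le O(\Lambda^{15})\,\epsilon_\mu\big]\ge1-\delta .$$

*Given the tests on the path, the values $f_j(z_i)$ and the training losses of $h$, it is computed in time polynomial in $d$, $m$ and $\log M$.*

**Proof.** Validity and the running time follow from the construction.

After $r$ members have been added, the total weight is at most $d(5/4)^r$. A test failed by at least half the members has weight at least $2^{r/2}$, which is larger once $r\ge6\Lambda$. So a committee with at least $6\Lambda$ members reproduces the path.

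On a good sample, Lemma 4.3 and a Chernoff bound show that a run aborts or gains $6\Lambda$ members with probability at least $1-1/e$. The $s$ runs are independent given $S$. Together with Lemma 4.2, the probability that the algorithm follows $\pi$ and no run at level $s$ reproduces it is at most $5e^{-s}$.

Use the levels (6) and sum over paths as before. Here $|R(c)|$ and $\ell(c)$ are $O(s\Lambda^{12})$ and $m/t=O(\Lambda^{16})$. So $\epsilon^2=O(s\Lambda^{28}/m)$, which gives the claim. If the required level has $k>t$, this estimate already holds for $\epsilon=1$. ∎

## 5 Randomized and Continuous Choices

Now let the algorithm make $d$ choices $\pi=(\pi_1,\dots,\pi_d)$ in arbitrary $\sigma$-finite measure spaces. At step $j$, the earlier choices determine a query $f_j$ and a density $g_j(\cdot\mid v)$ for each $v\in\{-mM,\dots,mM\}$. The algorithm draws $\pi_j$ from $g_j(\cdot\mid f_j(S))$. Thus

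$$Q_S(\pi)=\prod_jg_j(\pi_j\mid f_j(S)),\qquad p(\pi)=\mathbf E_S\,Q_S(\pi).$$

This covers adaptively chosen queries answered with independent noise of any kind. It includes full-batch noisy gradient descent with fixed-precision gradients and independent noise in each coordinate.

For a probability density $\mu$ on paths, the role of $\ln(1/\mu(\pi))$ is played by $\ln(Q_S(\pi)/\mu(\pi))$. When $\mu=p$, its mean is the mutual information $I(S;\pi)$.

### 5.1 The Certificate

We use the parameters and committees of Section 3.3 and need only define $\tilde Q_c$. Let $\operatorname{hel}^2(g,g')=1-\int\sqrt{gg'}$ be the squared Hellinger distance, and write $\operatorname{hel}_j(v,v')$ for the distance between $g_j(\cdot\mid v)$ and $g_j(\cdot\mid v')$.

At step $j$, let $\hat v_j$ be the center of a smallest $\operatorname{hel}_j$-ball containing a strict majority of the committee's answers to $f_j$. Break ties in a fixed way. Put

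$$\tilde g_j=\Big(1-\frac1d\Big)g_j(\cdot\mid\hat v_j)+\frac1{d(2mM+1)}\sum_vg_j(\cdot\mid v),\qquad\tilde Q_c(\pi)=\prod_j\tilde g_j(\pi_j).$$

Lemma 3.1 gives a valid certificate, again computed along the path followed.

**Theorem 5.1** *(Continuous Committee Theorem) For every $P$ and every probability density $\mu$ on paths, with probability at least $1-\delta$,*

$$\epsilon\le O(\Lambda^4)\sqrt{\frac1m\left(\ln_+\frac{Q_S(\pi)}{\mu(\pi)}+\ln\frac1\delta\right)} .$$

*In particular,* $\ \mathbf E\,\epsilon\le O(\Lambda^4)\sqrt{\big(I(S;\pi)+\ln(1/\delta)\big)/m}+\delta$.

### 5.2 Proof of Theorem 5.1

The case $t=0$ is trivial as before. For a multiset $U$ of size $t$, put

$$H_j(U)=\operatorname{hel}_j^2\big(f_j(S),f_j(S^-\cup U)\big),\qquad H(U)=\sum_jH_j(U).$$

A *probe* is a pair $(j,\eta)$ with $\eta\in\{1,\frac12,\dots,2^{-\Lambda}\}$, and $U$ fails it if $H_j(U)>\eta$. We write $\Pr_U$ and $\mathbf E_U$ for a resample $U$ formed from $T$ and a fresh block.

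**Step 1: the exceptional events.** Fix $\pi$ and an integer $a$. Let

$$s=2\max(a,0)+\lceil\ln(200\Lambda/\delta)\rceil,\qquad K=\{U:Q_{S^-\cup U}(\pi)\ge e^a\mu(\pi)\}.$$

Apply Lemma 3.2 to $K$, conditionally on $S^-$.

Let $\mathcal K$ consist of the sets $\{U: U\text{ fails at most }i\text{ probes of }J\}$, over all $0\le i\le k$, all lists $J$ of $k$ probes, and all possible values of the numbers $f_j(S^-)$ involved. This family is determined by $T$, and

$$|\mathcal K|\le(k+1)\big(d(\Lambda+1)(2mM+1)\big)^k\le e^{3k\Lambda}.$$

Apply Lemma 3.4 to it. The two lemmas together fail with probability at most $4e^{-s}$.

We need their conclusions for the path followed and for $a=\lfloor\ln(Q_S(\pi)/\mu(\pi))\rfloor$. We may assume $\mu(\pi)>0$. For this $a$ we have $T\in K$ and $Q_S(\pi)\le e^{a+1}\mu(\pi)$. The probability of failure is therefore at most

$$\sum_{a\in\mathbb Z}\int e^{a+1}\mu(\pi)\cdot4e^{-s}\,d\pi\le\delta/8 .$$

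**Step 2: resamples in $K$ behave like $T$.** For fixed $S$ and $U$, conditioning step by step and using $(1-x)e^x\le1$ gives

$$\mathbf E_{\pi\sim Q_S}\Big[\sqrt{Q_{S^-\cup U}(\pi)/Q_S(\pi)}\;e^{H(U)}\Big]\le1 .$$

So, except with probability $\delta/8$, the $\mathbf E_U$-average of the bracketed quantity is at most $8/\delta$. The square root is at least $e^{-1/2}$ for $U\in K$. Hence

$$\Pr\nolimits_U\big[U\in K,\ H(U)>7s\Lambda\big]\le e^{-6s\Lambda}. \tag{7}$$

**Step 3: transfer to the codebook.** Let $\mathcal V=\{x\in\mathbb R_+^d:\sum_jx_j\le7s\Lambda\}$. Take any distribution $\lambda$ on probes and put

$$\beta=\max_{x\in\mathcal V}\ \mathbf E_{(j,\eta)\sim\lambda}[x_j/\eta].$$

Write $\operatorname{err}_\lambda$ and $\operatorname{err}_J$ for the fractions of probes failed under $\lambda$ and in a list $J$. Every $U$ with $H(U)\le7s\Lambda$ has $\operatorname{err}_\lambda(U)\le\beta$.

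Draw $J\sim\lambda^k$. For fixed $U$, a deviation of $1/16$ between the two fractions, in a given direction, has probability at most $e^{-k/128}\le e^{-7s\Lambda}$. By a union bound and Markov's inequality, some $J$ satisfies both of the following:

- $\operatorname{err}_\lambda(y)\le\operatorname{err}_J(y)+\frac1{16}$ for every $y\in\mathcal Y_s$;
- $\Pr_U\big[H(U)\le7s\Lambda,\ \operatorname{err}_J(U)>\beta+\frac1{16}\big]\le e^{-6s\Lambda}$.

The set $K'=\{U:\operatorname{err}_J(U)\le\beta+\frac1{16}\}$ belongs to $\mathcal K$. By (7), $\Pr_U[K\setminus K']\le2e^{-6s\Lambda}$, so $\Pr_W[\nu_W(K\setminus K')>\kappa]\le e^{-s}$. Together with Lemma 3.2, this makes $K'$ reachable. It therefore contains some $y\in\mathcal Y_s$, and this $y$ has $\operatorname{err}_\lambda(y)\le\beta+\frac18$.

**Step 4: the committee.** Consider the game in which one player picks $(y,x)\in\mathcal Y_s\times\mathcal V$, the other picks a probe, and the first pays $1[H_j(y)>\eta]-x_j/\eta$. Step 3 shows that its value is at most $1/8$. By the minimax theorem, there are a distribution on $\mathcal Y_s$ and an $x\in\mathcal V$ with

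$$\Pr\nolimits_y[H_j(y)>\eta]\le x_j/\eta+1/8\quad\text{for every probe }(j,\eta).$$

Let $\eta_j$ be the least allowed value that is at least $\min(1,8x_j)$. Then $\Pr_y[H_j(y)>\eta_j]\le1/4$ and $\sum_j\eta_j\le112s\Lambda+1$.

Sampling $18\Lambda$ members as in Section 3.3 gives a committee in which, for every $j$, a strict majority has $H_j\le\eta_j$. Two strict majorities intersect, so the triangle inequality gives $\operatorname{hel}_j(\hat v_j,f_j(S))\le2\sqrt{\eta_j}$. By convexity of $\operatorname{hel}^2$,

$$D_c:=\sum_j\operatorname{hel}^2\big(g_j(\cdot\mid f_j(S)),\tilde g_j\big)\le4\sum_j\eta_j+1=O(s\Lambda).$$

**Step 5: the likelihood ratio.** For any committee, the ratio $r=g_j(\cdot\mid f_j(S))/\tilde g_j$ is at most $e^\Lambda$. With $\gamma=1/\Lambda$,

$$r^{1+\gamma}-1-(1+\gamma)(r-1)\le11(\sqrt r-1)^2 .$$

To see this, bound the left side by $(r-1)^2$ when $r\le4$ and by $er$ when $r>4$. Integrating against $\tilde g_j$ shows that the conditional mean of $r^\gamma$ under the algorithm is at most $1+22\operatorname{hel}^2(g_j(\cdot\mid f_j(S)),\tilde g_j)$. Thus

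$$\mathbf E\big[(Q_S(\pi)/\tilde Q_c(\pi))^\gamma e^{-22D_c}\big]\le1 .$$

Sum over committees with weights $e^{-\ell(c)}$. Except with probability $\delta/8$, every committee satisfies

$$\ln\big(Q_S(\pi)/\tilde Q_c(\pi)\big)\le\Lambda\big(22D_c+\ell(c)+\ln(8/\delta)\big).$$

For the committee of Step 4 this is $O(s\Lambda^3)$. By (1) and (2), $\epsilon^2=O(s\Lambda^6/m)$ with probability at least $1-\delta$, which proves the first claim. The second follows from Jensen's inequality and $\mathbf E\ln_+(Q_S(\pi)/p(\pi))\le I(S;\pi)+1$. ∎

## 6 Limits on Self-Bounding

We now show that neither the logarithmic overhead nor the use of paths can be removed.

Let $n\ge2$ and $m=gn$, and let $\mathbb F$ be a prime field with $4n^2\le|\mathbb F|\le8n^2$. Inputs are uniform on $\{1,\dots,g\}\times\mathbb F$ and labels lie in $\mathbb F$. On each of the $g$ pieces, the algorithm picks the polynomial of degree less than $n$ with the fewest training errors, breaking ties in a fixed order. Its tests are linear, with $M=1$ and $d=g|\mathbb F|^n$.

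Let $\mathcal E$ be the event that each piece receives exactly $n$ inputs, all distinct, and let $\gamma=\Pr[\mathcal E]$. Stirling's bounds give

$$\gamma\ge(e\sqrt n)^{-g}(7/8)^g\ge(4\sqrt n)^{-g},$$

and $\gamma\ge7/8$ when $g=1$.

Under $P_0$, labels are independent and uniform. On $\mathcal E$ the algorithm has empirical error $0$ and true error $1-1/|\mathbb F|$. A valid certificate must therefore satisfy

$$\Pr[\mathcal E\text{ and }\epsilon\ge1/2]\ge\gamma-\delta . \tag{8}$$

Under $P_\theta$, labels are given by a tuple $\theta$ of polynomials. For uniformly random $\theta$, the law of the sample on $\mathcal E$ is the same as under $P_0$. So (8) also holds under some $P_\theta$. But under $P_\theta$ the algorithm finds $\theta$ whenever $\mathcal E$ occurs, so its path has probability at least $\gamma$.

**Theorem 6.1** *(Limits Theorem) There are choice algorithms with linear tests and $M=1$ that have the following properties.*

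*(a) For arbitrarily large $m$, some $d\le m^2$ and some $\delta$, every valid certificate satisfies*

$$\epsilon\ge\Omega\big(\sqrt\Lambda/\ln\Lambda\big)\,\epsilon_p$$

*with probability at least $3\delta$ under some $P$. The same holds with $\delta=1/8$ if $d$ is unrestricted.*

*(b) For every $m\ge2$, with $d\le64m^5$ and $\delta=1/8$, every valid certificate is at least $1/2$ with probability at least $3/4$ under some $P$. Under this $P$, one fixed hypothesis is output with probability at least $7/8$.*

**Proof.** For (a), take $g=|\mathbb F|^n$ and $\delta=\gamma/4$, or take $g=1$ and $\delta=1/8$. In either case $\Lambda=\Theta(n\ln n)$, and on $\mathcal E$ we have $\epsilon_p=O(\sqrt{\ln n/n})$. Apply (8).

For (b), take $g=1$ and compute the same hypothesis differently. Find the multiplicity of each of the $|\mathbb F|^2$ possible examples using $m$ threshold tests, and then output the best polynomial. Inequality (8) still applies. ∎

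## 7 Comparison with Earlier Work

Freund's query trees [Fre98], Adaptive Microchoice [LB03] and locally simultaneous inference [ZF22] charge for the outcomes that remain plausible within a confidence region. As Section 2.1 shows, such outcomes can be very numerous even when one path is nearly certain.

In the PAC-Bayes literature, distribution-dependent priors give computable bounds for Gibbs posteriors [Cat07, LLS13]. Priors can also be learned privately [DR18] or from part of the sample [NHD+19, DHG+21], and the latter can sometimes beat a fixed oracle prior. Stability gives upper bounds on mutual information [FS18]. Conditional mutual information [SZ20] can be smaller than mutual information, but it is defined using unobserved examples. To our knowledge, no earlier computable bound is guaranteed to approach the oracle bound at the same sample size for all statistical query algorithms and all distributions.

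Guess and Check [RRS+20] validates adaptive answers using a holdout, and Ngo and Kim [NK26] verify a transcript using an independent sample. Our certificates apply after every example has been used for training.

Gastpar et al. [GNSW24] and Feldman et al. [FKR+26] show that the error of some algorithms cannot be estimated from the training sample. Section 6 adapts the indistinguishability idea behind those results.

Several of our tools come from elsewhere.

- The guided process in Lemma 3.2 adapts the resampling proof [MNSZ22] of the spread lemma [ALWZ21].
- Lemma 3.1 combines sample compression with a standard change of measure.
- The elimination step resembles the median mechanism [RR10], and short majority votes are used for compression in [MY16].
- Section 4 uses Clarkson's reweighting [Cla95] and leverage sampling as in [CLM+15].
- Lemma 4.1 is a variant of Gordon's escape theorem [Gor88], proved by the small-ball method [Men15].

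The step that joins these tools is the transfer in Section 3.3. Examples that the algorithm has already used can stand in for fresh ones on any $k$ tests at once, and this is enough to reproduce all $d$ tests by a vote.

## 8 Conclusion

A statistical query algorithm can certify the oracle bound for its own path, up to a polylogarithmic factor, from the sample it was trained on. This holds in the realizable and agnostic settings, in polynomial time for linear tests, and for randomized and continuous choices.

The results are asymptotic. Our constants and powers of $\Lambda$ are far too large for numerical use, and the best exponent in Theorem 3.5 is known only to lie between $1/2$ and $3$. Two further questions remain. Can the certificate be computed efficiently for nonlinear tests and for randomized choices? Can it also match conditional mutual information?

## References

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

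[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[Cat07] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[DHG+21] G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. Roy. On the role of data in PAC-Bayes bounds. In *AISTATS*, 2021.

[DR18] G. K. Dziugaite and D. Roy. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS*, 2018.

[FKR+26] V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

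[Fre98] Y. Freund. Self bounding learning algorithms. In *COLT*, 1998.

[FS18] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In *COLT*, 2018.

[GNSW24] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. In *ICLR*, 2024.

[Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

[LB03] J. Langford and A. Blum. Microchoice bounds and self bounding learning algorithms. *Machine Learning*, 51, 2003.

[LLS13] G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473, 2013.

[McA98] D. McAllester. Some PAC-Bayesian theorems. In *COLT*, 1998.

[Men15] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

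[MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

[MY16] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63, 2016.

[NHD+19] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. In *NeurIPS*, 2019.

[NK26] M. Ngo and M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.

[RR10] A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. In *STOC*, 2010.

[RRS+20] R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, and B. Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. In *AISTATS*, 2020.

[RZ16] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

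[SZ20] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[XR17] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

[ZF22] T. Zrnic and W. Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.
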